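\documentclass[final]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}

\begin{document}

\title{On the Limits of Interval Formulas for the Matrix Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Taylor, Horner and scaling and squaring enclosures of the exponential of an $n\times n$ interval matrix are compositions of inclusion-increasing operations. We prove worst-case lower bounds for all such compositions of bounded arity, without any hypothesis from complexity theory. The operations may depend arbitrarily on the midpoint matrix. An $\epsilon$-accurate enclosure requires $2^{\Omega(n/\log n)}$ operations, and any prescribed overestimation factor requires $2^{\Omega(\sqrt n/\log n)}$. Moreover, let $\delta>0$, let $n$ be large and let $\alpha\ge\sqrt{\log n}$. With fewer than $\exp(2^{c\sqrt{\log n}})$ operations, where $c=c(\delta)>0$, the enclosure has width at least $e^{(1-\delta)\alpha}$ for some interval matrix of norm at most $\alpha$ whose exponential is exponentially small. The naive Taylor series achieves width $O(e^\alpha)$, so no rewriting of this size improves its worst-case exponent.
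\end{abstract}

\maketitle

\section{Introduction}

When the matrix of the differential equation $\vy'=A\vy$ is only known to lie in an interval matrix $[A]$, a verified solution calls for an enclosure of
\[
\exp([A]):=\{\exp(A):A\in[A]\}.
\]
Goldsztejn \cite{G} proved that computing an $\epsilon$-accurate enclosure is NP-hard. He then compared three formulas: the Taylor series, its Horner form, and scaling and squaring. In his examples, rewriting the series has a dramatic effect. This can already be seen in dimension one.

\begin{example}
Let $[a]=[-\alpha,0]$, so that $\exp([a])=[e^{-\alpha},1]$. As its order grows, the interval Taylor series tends to $[1-\sinh\alpha,\cosh\alpha]$, of width $e^\alpha-1$. With $h=\alpha/2^L$, scaling and squaring of order one returns $[1-h-O(h^2),1+O(h^2)]^{2^L}$, which tends to the exact range as $L$ grows.
\end{example}

In any dimension, if $\|[A]\|\le\alpha$ then the entries of the interval Taylor series have width at most $2e^\alpha$, apart from a vanishing remainder. We ask how much further rewriting can gain. The three formulas of \cite{G} are justified by the fact that each of their operations is inclusion-increasing, and we take this property as the definition of a formula (Section~\ref{s:formulas}). The definition also covers mean value forms, changes of basis computed from the midpoint, and subdivision along a fixed grid. For operations of bounded arity and large $n$, we prove the following.
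\begin{itemize}
\item An $\epsilon$-accurate formula needs $2^{\Omega(n/\log n)}$ operations, even for triangular matrices with a fixed midpoint (Theorem~\ref{thm:accuracy}).
\item With fewer than $2^{c\sqrt n/\log n}$ operations, no bound on the ratio of the computed width to the optimal width can be guaranteed (Theorem~\ref{thm:factor}).
\item With fewer than $\exp(2^{c\sqrt{\log n}})$ operations, where $c=c(\delta)$, and for $\alpha\ge\sqrt{\log n}$, the computed width reaches $e^{(1-\delta)\alpha}$ on an interval matrix of norm at most $\alpha$ whose exponential has norm at most $e^{-c\alpha}$ (Theorem~\ref{thm:norm}).
\end{itemize}
The last width is optimal up to $\delta$. It is also not a reflection of NP-hardness: the matrices on which it occurs are enclosed almost exactly by a polynomial time test that is not a composition of inclusion-increasing operations (Section~\ref{s:comparison}).

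The earlier lower bounds that we know for interval powers and exponentials \cite{KKMN,G,HH}, and for the dependence of an enclosure on the chosen expression \cite{MK}, assume $\mathrm{P}\ne\mathrm{NP}$. Hertling's unconditional bound \cite{Hertling} concerns the order of convergence, not the number of operations. The closest earlier idea is due to Ikenmeyer et al.\ \cite{IK}. They bound the size of hazard-free circuits, a Boolean analogue of exact interval formulas, by fixing a base point and passing to monotone circuits.

Our general tool, Lemma~\ref{lem:key}, adapts known methods. These are Razborov's approximations \cite{Razborov}, their extension to real gates by Pudl\'ak \cite{Pudlak}, and the use of robust sunflowers by Rossman \cite{Rossman} and by Cavalar, Kumar and Rossman \cite{CKR}. The new work lies in two constructions. First, these methods give about $2^{\sqrt N}$ for $N$ inputs (see also \cite{Sheshadri}), so we need an exponential of dimension $n$ that reads a hard function of $\Theta(n^2)$ radii. Second, the sharp exponent needs a bilinear form whose hard gap is far larger than the loss caused by normalizing it.

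\section{Interval Formulas}\label{s:formulas}

\subsection{Definitions}

As in \cite{G}, $\|\cdot\|$ is the infinity norm and $\|[A]\|=\max_{A\in[A]}\|A\|$. An enclosure is \emph{$\epsilon$-accurate} if each of its bounds is within $\epsilon$ of the corresponding bound of the interval hull. The Euclidean and spectral norms are written $\|\cdot\|_2$, and logarithms are natural.

Intermediate intervals are closed, and may be empty or unbounded. An \emph{operation} is any inclusion-increasing map from tuples of intervals to intervals. Constants are operations without arguments.

\begin{definition}
A \emph{formula} of size $s$ and arity $\kappa\ge1$ is a sequence of $s$ operations. Each takes at most $\kappa$ arguments among the entries of $[A]$ and the earlier results. Each entry of the output $[\mathcal F]([A])$ is one of the $s$ results. The formula is \emph{$t$-short} if $8s\le2^{t/\kappa}$. It is \emph{sound} on a family of interval matrices if $[\mathcal F]([A])\supseteq\exp([A])$ for every member $[A]$.
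\end{definition}

Interval arithmetic, exact or optimally rounded outward, consists of operations. So do intersection, hull, and the exact hull of any function of $\kappa$ variables. The norm $\|[A]\|$, stored as a symmetric interval, is obtained from magnitudes, sums and hulls. The Taylor remainder is an operation applied to this norm, with value $\R$ when the norm is too large for the order. Thus the three enclosures of \cite{G} are formulas of arity two.

On a bounded family, $\epsilon$-accurate formulas always exist: intersect $[A]$ with the cells of a fine grid, evaluate a long Taylor series on each piece, and take the hull. The question is their size.

\begin{definition}
Let $U$ be a finite set. A family $([A_Y])_{Y\subseteq U}$ is \emph{switched} if each entry either does not depend on $Y$, or is $[-r,r]$ when $e\in Y$ and $0$ when $e\notin Y$, for some $e\in U$ and $r>0$.
\end{definition}

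The members of a switched family share their midpoint. In all our theorems the formula is chosen after the family. Hence anything computed from the midpoint, such as its exponential or its Schur decomposition, is available as a constant.

\subsection{Two probabilistic estimates}

A \emph{$p$-random} subset of $U$ contains each element independently with probability $p$. We use two published results.

\smallskip\noindent\emph{Spread estimate} (\cite[Theorem 3]{BCW}, after Alweiss, Lovett, Wu and Zhang, Rao, and Tao). There is a constant $\beta\ge1$ with the following property. Let $0<p,\zeta\le1/2$ and $\rho\ge\beta p^{-1}\log(k/\zeta)$. Consider at least $\rho^k$ distinct sets of size $k$ such that every nonempty set $X$ lies in at most $\rho^{k-|X|}$ of them. Then a $p$-random set contains one of them with probability at least $1-\zeta$. (The case $k=1$, not stated there, follows from $(1-p)^\rho\le\zeta$.)

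\smallskip\noindent\emph{Chernoff estimate} (a consequence of \cite[Theorem 1.1]{Tropp}). Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|_2\le R$. If $\sigma\ge6\|\sum\mathbb EX_i\|_2$ and $\sigma>0$, then $\Pr(\|\sum X_i\|_2\ge\sigma)\le d\,2^{-\sigma/R}$.

\subsection{Overestimation of short formulas}

\begin{lemma}\label{lem:key}
Let $([A_Y])_{Y\subseteq U}$ be switched, with $N=|U|\ge2$. Let $t\ge1$ be an integer and let $Z$ be $p$-random, with $0<p\le1/2$. Let $P$ be a random subset of $U$ such that
\begin{equation}\label{eq:spread}
\Pr(X\subseteq P)\le q^{|X|}\ \text{ whenever }|X|\le t,\qquad\text{where }\ q\le\frac{p}{20\beta\,t\log N}.
\end{equation}
Let $f(Y)$ be the upper bound of a fixed entry of $[\mathcal F]([A_Y])$, for a $t$-short formula $[\mathcal F]$. If $f(P)\ge\vartheta$ always, then $\Pr(f(Z)\ge\vartheta)\ge3/4$.
\end{lemma}

\begin{proof}
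Represent an interval $[z]$ by the pair $(-\inf[z],\sup[z])$ of extended reals, so that inclusion becomes the componentwise order. The results of the formula give $2s$ functions of $Y$. Each has the form $g=\varphi(g_1,\dots,g_{2\kappa})$, where the $g_i$ come from entries or earlier results and $\varphi$ is nondecreasing. We extend $\varphi$ to every tuple $z$ of extended reals by taking the supremum of its values at the tuples $z'\le z$ where it is defined.

Call a nondecreasing function $h$ \emph{$k$-simple} if $h(Y)=\max\{h(X):X\subseteq Y,\ |X|\le k\}$ for all $Y$. Put
\[
r=\lfloor t/(2\kappa)\rfloor,\qquad\zeta=(4N+4)^{-t},\qquad\rho=\beta p^{-1}\log(t/\zeta).
\]
Shortness gives $t\ge3\kappa$, so $r\ge1$. Also $\log(t/\zeta)\le t\log(8N+8)\le5t\log N$, so $\rho q\le1/4$. We attach an $r$-simple function $\tilde g$ to each $g$, in the order of evaluation. The functions coming from entries are $1$-simple, and for them $\tilde g=g$.

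For $g=\varphi(g_1,\dots,g_{2\kappa})$, let $h=\varphi(\tilde g_1,\dots,\tilde g_{2\kappa})$. Every $Y$ has a subset of size at most $2\kappa r\le t$ on which all the $\tilde g_i$ take their values at $Y$. So $h$ is $t$-simple. A list of pairs $(X,v)$ represents the function $Y\mapsto\max\{v:(X,v)\text{ listed},\ X\subseteq Y\}$. We start with the list of all $(X,h(X))$ with $|X|\le t$, which represents $h$, and shorten it as follows.

Suppose that more than $\rho^k$ listed sets have size $k$, for some $k\ge1$. Choose a maximal set $X_0$ contained in more than $\rho^{k-|X_0|}$ of them, and let $\mathcal S$ consist of those that contain $X_0$. Then $|X_0|<k$. By maximality, the spread estimate applies to the sets $X\setminus X_0$ with $X\in\mathcal S$. Among the pairs $(X,v)$ with $X\in\mathcal S$, take one with the least $v$ and replace it by $(X_0,v)$. If $X_0$ is already listed, keep only its larger value. The represented function does not decrease. It increases at $Z$ only if $Z$ contains $X_0$ and no member of $\mathcal S$, an event of probability at most $\zeta$.

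Each step reduces the total size of the listed sets, so there are at most $t(N+1)^t$ steps. At the end, at most $\rho^k$ listed sets have size $k$, for each $k\ge1$. Delete the pairs with $|X|>r$, and let $\tilde g$ be the function represented by the rest. Then
\[
\Pr\bigl(\tilde g(Z)>h(Z)\bigr)\le t\,4^{-t},\qquad
\Pr\bigl(\tilde g(P)<h(P)\bigr)\le\sum_{k>r}(\rho q)^k\le\tfrac43\,2^{-t/\kappa}.
\]

Take the union of these events over the $2s$ functions and use the monotonicity of each $\varphi$. We obtain $\tilde f(Z)\le f(Z)$ except with probability $2st4^{-t}\le1/4$, and $\tilde f(P)\ge f(P)$ except with probability at most $1/3$. Moreover, $P$ contains a nonempty set of the list of $\tilde f$ with probability at most $\sum_{k\ge1}4^{-k}=1/3$. So some value of $P$ satisfies $\tilde f(\emptyset)=\tilde f(P)\ge f(P)\ge\vartheta$. It follows that $f(Z)\ge\tilde f(Z)\ge\tilde f(\emptyset)\ge\vartheta$ with probability at least $3/4$.
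\end{proof}

\section{Size of the $\epsilon$-Accurate Formulas}\label{s:accuracy}

\subsection{Graphs of polynomials}\label{ss:graphs}

We use Andreev's function \cite{Andreev}. Let $Q$ be a large prime, and put
\[
U=\{1,\dots,Q\}\times\{0,\dots,Q-1\},\qquad t_Q=\lfloor Q/(80\beta\log Q)\rfloor.
\]
A \emph{graph} is a set $\{(i,\pi(i)\bmod Q):1\le i\le Q\}$, where $\pi$ is a polynomial over $\F_Q$ of degree less than $t_Q$. For $Y\subseteq U$, let $\nu(Y)$ be the largest number of points that $Y$ shares with a graph.

\begin{lemma}\label{lem:graphs}
Apply a $t_Q$-short formula to a switched family indexed by the subsets of $U$, and let $f(Y)$ be the upper bound of a fixed output entry. If $f(P)\ge\vartheta$ for every graph $P$, then $f(Z)\ge\vartheta$ for some $Z$ with $\nu(Z)\le Q-1$.
\end{lemma}

\begin{proof}
The values of a uniformly chosen $\pi$ at any $t_Q$ points are independent and uniform. So \eqref{eq:spread} holds with $q=1/Q$ and $p=1/2$. A $\frac12$-random set contains a graph with probability at most $Q^{t_Q}2^{-Q}<1/2$. Lemma~\ref{lem:key} gives the result.
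\end{proof}

Graphs can be described by linear equations over the integers. Let $H$ be a $Q\times Q$ matrix with entries in $\{0,\dots,Q-1\}$ whose kernel modulo $Q$ consists of the value vectors of the polynomials $\pi$. Put $G=(H,\,-QI,\,-Q^2I)$. The image under $H$ of a vector of $\{0,\dots,Q-1\}^Q$ has entries in $[0,Q^3)$. Therefore the graphs are exactly the sets $\{(i,\theta_i):i\le Q\}$ with
\begin{equation}\label{eq:code}
\theta\in\{0,\dots,Q-1\}^{3Q},\qquad G\theta=0.
\end{equation}

We impose such equations by penalties. If $F$ and $\Pi\ge0$ are continuous on a compact set and $\Pi$ has a zero, then compactness gives
\begin{equation}\label{eq:penalty}
\max(F-\Lambda\Pi)\ \searrow\ \max_{\Pi=0}F\qquad\text{as }\Lambda\to\infty.
\end{equation}

\subsection{Matrix polynomials inside an exponential}

A single Jordan block is enough to apply a different polynomial to each column of a matrix.

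\begin{lemma}\label{lem:realize}
Let $u\in\R^k$ and let $f_1,\dots,f_k$ be polynomials of degree less than $d$. Put $\Phi(M)=\sum_iu^Tf_i(M)e_i$ for $M\in\R^{k\times k}$. Let $J$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere. There are matrices $V_\tau$, independent of $M$, such that the upper right entry of
\[
\exp\begin{pmatrix}0&u^T&0\\0&\tau M&V_\tau\\0&0&J\end{pmatrix}
\]
is $\Phi(M)+O(\tau)$ as $\tau\to0^+$, uniformly for bounded $M$.
\end{lemma}

\begin{proof}
Write $\Phi(M)=\sum_{j<d}u^TM^jv_j$. Let $w_0,\dots,w_{d-1}$ be the columns of $V_\tau$, numbered from right to left. Expanding the series shows that the entry equals
\[
\sum_{j\ge0}\tau^ju^TM^j\sum_{h<d}\frac{w_h}{(j+h+2)!}.
\]
We have
\[
\frac{(j+1)!\,h!}{(j+h+2)!}=\int_0^1(1-x)^j\,x^h\,(1-x)\,dx.
\]
For $j,h<d$, these are the inner products, with weight $1-x$, between two bases of the polynomials of degree less than $d$. So the matrix $(1/(j+h+2)!)_{j,h<d}$ is invertible. Choose the $w_h$ so that the inner sum equals $\tau^{-j}v_j$ for each $j<d$. Then $w_h=O(\tau^{1-d})$, and the terms with $j\ge d$ add up to $O(\tau)$.
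\end{proof}

\subsection{The lower bound}

In the next proof, the uncertain diagonal entry of a row selects which of the $Q$ switched entries of that row is read.

\begin{theorem}\label{thm:accuracy}
There are constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\epsilon>0$, there is a finite family of upper triangular $n\times n$ interval matrices with a common midpoint such that every formula of arity $\kappa$ that is sound and $\epsilon$-accurate on this family has size greater than $\frac18\,2^{cn/(\kappa\log n)}$.
\end{theorem}

\begin{proof}
Take a prime $Q$ between $n/20$ and $n/10$. Choose $\gamma>\|G\|_2^2$ and put $S=(\gamma I-G^TG)^{1/2}$. Let $L_0,\dots,L_{Q-1}$ be the Lagrange polynomials for the nodes $0,\dots,Q-1$, and let $W(x)=\prod_{a=0}^{Q-1}(x-a)^2$. Consider
\[
M=\begin{pmatrix}\Theta&X&X'\\0&0&0\\0&0&\Delta\end{pmatrix},\qquad
\begin{aligned}\Theta&=\operatorname{diag}(\theta_0,\theta_1,\dots,\theta_{3Q}),\quad\theta_0=0,\\ \Delta&=\operatorname{diag}(y_1,\dots,y_{3Q}).\end{aligned}
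\]
The three groups of indices are denoted by $i\in\{0,\dots,3Q\}$, $a\in\{0,\dots,Q-1\}$ and $b\in\{1,\dots,3Q\}$. We write $\theta=(\theta_1,\dots,\theta_{3Q})$. A switched family $[M_Y]$ is defined as follows.
\begin{itemize}
\item The vector $\theta$ ranges over $[0,Q-1]^{3Q}$, and $\vy$ ranges over a fixed box containing all the vectors $S\theta$.
\item The entry $X_{ia}$ ranges over $[-1,1]$ if $(i,a)\in Y$, and is zero otherwise.
\item The block $X'$ is constant: $X'_{ib}=2S_{bi}$ for $i\ge1$, and $X'_{0b}$ is chosen so that $\sum_iX'_{ib}=-1$.
\end{itemize}
Let $u$ be the indicator vector of the first group. With $d_i=\sum_bX'_{ib}$, attach to the three groups the polynomials
\[
f_i(x)=-\Lambda\bigl(W(x)+(\gamma+d_i)x^2\bigr),\qquad f_a(x)=xL_a(x),\qquad f_b(x)=\Lambda x^3.
\]

For any polynomial $f$, the entries $(i,a)$ and $(i,b)$ of $f(M)$ are $X_{ia}f[\theta_i,0]$ and $X'_{ib}f[\theta_i,y_b]$, where $f[\cdot,\cdot]$ is the divided difference. Hence the third group contributes
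\[
\Lambda\sum_{i,b}X'_{ib}(\theta_i^2+\theta_iy_b+y_b^2)=\Lambda\Bigl(\sum_id_i\theta_i^2+2\vy^TS\theta-\|\vy\|_2^2\Bigr)
\]
to $\Phi(M)$. Adding the other two groups and using $\gamma\|\theta\|_2^2=\|S\theta\|_2^2+\|G\theta\|_2^2$ gives
\[
\Phi(M)=\sum_{(i,a)\in Y}X_{ia}L_a(\theta_i)-\Lambda\Bigl(\|\vy-S\theta\|_2^2+\|G\theta\|_2^2+\sum_iW(\theta_i)\Bigr).
\]
The penalty vanishes exactly when $\vy=S\theta$ and $\theta$ satisfies \eqref{eq:code}. At such points $L_a(\theta_i)$ is $1$ if $\theta_i=a$ and $0$ otherwise, so the maximum of the first sum over them is $\nu(Y)$. By \eqref{eq:penalty}, we can fix $\Lambda$ so that
\[
\nu(Y)\le\max_{M\in[M_Y]}\Phi(M)\le\nu(Y)+\tfrac18\qquad\text{for all }Y\subseteq U.
\]

Apply Lemma~\ref{lem:realize} with $d=2Q+1$, taking $\tau$ so small that the error is at most $1/8$ on $[M_U]$. Then multiply the first row by $4\epsilon$, which multiplies the upper right entry of the exponential by $4\epsilon$. This gives a switched family $[A_Y]$ of upper triangular matrices of dimension $9Q+3$, which we pad with zeros to dimension $n$.

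On every graph, a sound formula returns an upper bound of at least $4\epsilon(Q-\frac18)$ for the entry $(1,9Q+3)$. If the formula is $t_Q$-short, Lemma~\ref{lem:graphs} shows that it does the same on some $Z$ with $\nu(Z)\le Q-1$. There the true maximum is at most $4\epsilon(Q-\frac34)$, so the error exceeds $\epsilon$. Finally, $t_Q\ge cn/\log n$.
\end{proof}

Every uncertain entry in this proof carries the factor $\tau$. The input intervals can thus be made arbitrarily narrow, at the price of large constant entries.

\section{Width of the Enclosures Computed by Short Formulas}

\subsection{From bilinear forms to growth rates}

The reduction in \cite{G} places $\vx^T$, $B$ and $\vy$ along a path. We close this path into a cycle, so that $\vx^TB\vy$ determines an eigenvalue. Hardness proofs for robust nonsingularity \cite{PR} use a similar idea.

Let $B$ be a rectangular matrix and $\ell\ge3$. The matrix $M$ has $\ell$ groups of indices: the single indices $1,\dots,\ell-2$, a group $\mathcal X$ for the rows of $B$, and a group $\mathcal Y$ for its columns. Its only nonzero blocks are
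\begin{equation}\label{eq:cycle}
M_{i,i+1}=1\ \ (i<\ell-2),\qquad M_{\ell-2,\mathcal X}=\vx^T,\qquad M_{\mathcal X,\mathcal Y}=B,\qquad M_{\mathcal Y,1}=\vy.
\end{equation}
We pad $M$ with zeros to dimension $n$.

\begin{lemma}\label{lem:cycle}
Suppose that $\sum|x_e|$, $\|B\|$ and $\|\vy\|$ are at most $1$. Let $g=\vx^TB\vy$, $T>0$ and $a,b,\eta\in(0,1]$. Then $\|M\|\le1$, and:
\begin{itemize}
\item[(i)] if $|g|\le a^\ell$, then $\|\exp(TM)\|\le a^{-2\ell}e^{aT}$;
\item[(ii)] if $g\ge b^\ell$, then $(\exp(TM))_{11}\ge\eta^\ell e^{(1-\eta)bT}$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $\|M\|$ is immediate. The matrix $M^\ell$ is block diagonal, and its nonzero blocks are among $g$, $B\vy\vx^T$ and $\vy\vx^TB$. Hence $M^{2\ell}=gM^\ell$. Under the hypothesis of (i), this gives $\|M^k\|\le a^{k-2\ell}$ for all $k\ge0$, and (i) follows by summation.

Under the hypothesis of (ii), $(\exp(TM))_{11}=\sum_ig^iT^{i\ell}/(i\ell)!\ge\sum_i(bT)^{i\ell}/(i\ell)!$. Since $(i\ell+r)!\ge(i\ell)!\,r!$, we get
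\[
e^{bT}\le(\exp(TM))_{11}\sum_{r<\ell}\frac{(bT)^r}{r!}\le(\exp(TM))_{11}\;\eta^{-\ell}e^{\eta bT}.\qedhere
\]
\end{proof}

\subsection{Unbounded overestimation}

\begin{theorem}\label{thm:factor}
There are constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\Gamma>1$, there is a finite family of $n\times n$ interval matrices with a common midpoint such that, for every $(c\sqrt n/\log n)$-short formula sound on this family, some member $[A]$ satisfies
\[
\max_{A\in[A]}\|\exp(A)\|\le1/\Gamma\qquad\text{and}\qquad\operatorname{wid}\,[\mathcal F]([A])_{11}\ge\Gamma.
\]
\end{theorem}

\begin{proof}
Take a prime $Q$ between $\sqrt n/6$ and $\sqrt n/3$, and keep the notation of Subsection~\ref{ss:graphs}. We rewrite \eqref{eq:code} with variables in $\{0,1\}$. For $i\le Q$, put $\theta_i=\sum_aa\,\xi_{ia}$ and impose $\sum_a\xi_{ia}=1$. Then require each entry of $H(\theta_i)_{i\le Q}$ to be $Q$ times an integer written with $\lceil2\log_2Q\rceil$ binary digits. For the solutions of this linear system, the sets $\{e\in U:\xi_e=1\}$ are exactly the graphs.

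Replace each binary variable $\xi_k$ by $(1+y_0y_k)/2$, where $y_0,y_k=\pm1$, and multiply the equations by $y_0$. We get a homogeneous system $G'\vy=0$ in $D\le2Q^2$ signs. Choose $\gamma$ so that $S'=\gamma I-G'^TG'$ is positive definite. Let $\vy$ and $\vy'$ range over $[-1,1]^D$. Let $z_e$ range over $[-1,1]$ for $e\in Y$, and be zero for $e\in U\setminus Y$. With $\vx=(\vy',z)$, define
\[
\vx^TB\vy=\Lambda\,\vy'^TS'\vy+\sum_{e\in U}z_e\,\frac{y_0+y_e}2.
\]
We have $\vy'^TS'\vy\le\frac12(\vy'^TS'\vy'+\vy^TS'\vy)\le\gamma D$. Equality holds throughout exactly when $\vy'=\vy\in\{\pm1\}^D$ and $G'\vy=0$, and then $|y_0+y_e|/2=\xi_e$. By \eqref{eq:penalty}, for large $\Lambda$ the maximum of the form lies in $\Lambda\gamma D+\nu(Y)+[0,\frac12]$ for every $Y$. Its range is symmetric about zero.

Rescale $\vx$ and $B$ by constants so that Lemma~\ref{lem:cycle} applies, and form $[M_Y]$ by \eqref{eq:cycle} with $\ell=3$. This uses at most $5Q^2+1\le n$ indices. There are $0<a<b\le1$ such that $g\ge b^3$ is attained when $Y$ is a graph, while $|g|\le a^3$ throughout when $\nu(Y)\le Q-1$. Choose $\eta$ and $\lambda$ with $a<\lambda<(1-\eta)b$, and put $[A_Y]=T([M_Y]-\lambda I)$.

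Let $T$ be large. By Lemma~\ref{lem:cycle}, the entry $(1,1)$ of the exponential reaches at least $\Gamma+1$ when $Y$ is a graph, and $\|\exp(A)\|\le1/\Gamma$ on $[A_Y]$ when $\nu(Y)\le Q-1$. Lemma~\ref{lem:graphs} gives a set of the second kind whose computed upper bound is at least $\Gamma+1$. By soundness, the computed lower bound is at most $1$.
\end{proof}

\subsection{A bilinear form with a large gap}

In the previous proof the rates $a$ and $b$ are close together. The sharp exponent requires $a$ near $0$ and $b$ near $1$. We therefore need a normalized form for which $\log(1/|g|)$ is much larger on $Z$ than at the maximum on $P$.

\begin{lemma}\label{lem:gap}
Fix an integer $C\ge5$ and let $j$ be large enough. There are a set $U$ of size $2^{Cj(j+2)}$, a number $k_0$, and a matrix $B$ with rows indexed by $U$, at most $|U|$ columns and $\|B\|=1$, with the following properties. Let $[\vx_Y]$ have entries $[-1/k_0,1/k_0]$ on $Y$ and $0$ elsewhere, and let $[\vy]$ have entries $[-1,1]$. There are a number $p\le1/2$ and a random set $P$ satisfying \eqref{eq:spread} with $t=2^j$, such that:
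\begin{itemize}
\item[(i)] always $|P|\le k_0$, and $\vx^TB\vy\ge32^{-j}$ for some $\vx\in[\vx_P]$, $\vy\in[\vy]$;
\item[(ii)] with probability at least $1/2$, a $p$-random set $Z$ satisfies $|Z|\le k_0$, and $|\vx^TB\vy|\le C^{-j/2}$ for all $\vx\in[\vx_Z]$, $\vy\in[\vy]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w=Cj$, $m=2^w$ and $R=\binom wj$, so that $C^j\le R\le m$ and $t\le\sqrt m$. A \emph{word} is an element $v$ of $\{1,\dots,m\}^w$. It \emph{covers} the $w$ pairs $(i,v_i)$. A \emph{cell} is a pair $(I,a)$, where $I\subseteq\{1,\dots,w\}$ has size $j$ and $a\in\{1,\dots,m\}^I$. There are $Rm^j\le m^{j+1}$ cells. The word $v$ \emph{matches} $(I,a)$ if $v|_I=a$.

\emph{The words.} We claim that there is a list of $m^{j+1}$ words such that
\begin{itemize}
\item[(a)] any $k\le t$ of them together cover at least $k(w-2j-6)$ pairs;
\item[(b)] each cell is matched by at most $6m$ of them.
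\end{itemize}
Choose the words independently and uniformly. Reveal the $kw$ letters of $k$ given words one at a time. Each letter repeats a covered pair with conditional probability at most $k/m\le m^{-1/2}$. So the probability of at least $k(2j+6)$ repetitions is at most $2^{kw}m^{-k(j+3)}=m^{-k(j+2)}$. Summing over the choices of $k$ words, (a) fails with probability at most $\sum_{k\ge1}m^{-k}$. A cell is matched by $m$ words on average. By the Chernoff estimate with $d=1$, (b) fails with probability at most $m^{j+1}2^{-6m}$. This proves the claim, and we fix such a list.

\emph{The matrix.} Let $U$ be the set of pairs $(v,\xi)$, with $v$ in the list and $\xi\in\{\pm1\}^w$. Then $|U|=m^{j+2}$. Define a matrix $E$ with rows indexed by $U$ and columns indexed by the cells:
\[
E_{(v,\xi),(I,a)}=\begin{cases}\prod_{i\in I}\xi_i&\text{if $v$ matches $(I,a)$,}\\0&\text{otherwise.}\end{cases}
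\]
Each row has exactly $R$ nonzero entries. Put
\[
B=E/R,\qquad p=16^j/m,\qquad\sigma=36\cdot16^jm,\qquad k_0=\sigma m^j.
\]

\emph{The set $P$.} Give each pair $(i,a_i)\in\{1,\dots,w\}\times\{1,\dots,m\}$ an independent uniform sign $\omega(i,a_i)$. Let $P$ consist of the $(v,\xi)\in U$ with $\xi_i=\omega(i,v_i)$ for all $i$. Let $X\subseteq U$ have size $k\le t$. If two elements of $X$ have the same word, then $X\not\subseteq P$. Otherwise, by (a), the event $X\subseteq P$ prescribes at least $k(w-2j-6)$ signs. Thus $\Pr(X\subseteq P)\le q^k$ with $q=64\cdot4^j/m$. Since $p/(qt)=2^j/64$ and $\log|U|=O(j^2)$, condition \eqref{eq:spread} holds for large $j$.

We have $|P|=m^{j+1}\le k_0$. For $y_{(I,a)}=\prod_{i\in I}\omega(i,a_i)$, the vector $B\vy$ equals $1$ on $P$. Taking $x_e=1/k_0$ on $P$ gives $\vx^TB\vy=m/\sigma\ge32^{-j}$. This is (i).

\emph{The set $Z$.} The columns of $E$ are orthogonal. Indeed, two columns with the same $I$ have disjoint supports, and for different sets $I$ the sum over $\xi$ vanishes. By (b), $\|E^TE\|_2\le6m^2$. Let $E_Z$ consist of the rows indexed by $Z$. Then $E_Z^TE_Z$ is a sum of independent positive semidefinite matrices of spectral norm at most $m$. Its expectation $pE^TE$ has spectral norm at most $\sigma/6$. By the Chernoff estimate,
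\begin{equation}\label{eq:certificate}
\|E_Z^TE_Z\|_2\le\sigma
\end{equation}
except with probability $m^{j+1}2^{-36\cdot16^j}<1/2$.

Assume \eqref{eq:certificate}. Taking the trace gives $R|Z|\le\sigma Rm^j$, that is, $|Z|\le k_0$. Hence $\|\vx\|_2\le k_0^{-1/2}$ on $[\vx_Z]$, and
\[
|\vx^TB\vy|\le k_0^{-1/2}\cdot\frac{\sqrt\sigma}R\cdot\sqrt{Rm^j}=R^{-1/2}\le C^{-j/2}.\qedhere
\]
\end{proof}

\subsection{Optimality of the exponent of the Taylor series}

\begin{theorem}\label{thm:norm}
For every $\delta\in(0,1)$ there are $c>0$ and $\mu_0$ with the following property. Suppose that $\mu:=\min\{\alpha,\sqrt{\log n}\}\ge\mu_0$. There is a finite family of $n\times n$ interval matrices, with a common midpoint and norms at most $\alpha$, such that for every $2^{c\mu}$-short formula sound on this family, some member $[A]$ satisfies
\[
\max_{A\in[A]}\|\exp(A)\|\le e^{-c\alpha}\qquad\text{and}\qquad\operatorname{wid}\,[\mathcal F]([A])_{11}\ge e^{(1-\delta)\alpha}.
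\]
\end{theorem}

\begin{proof}
Put $\eta=\delta/8$ and $T=\alpha/(1+2\eta)$. Choose an integer $h\ge3$ with $32^{-1/h}\ge1-\eta$, and then an integer $C\ge5$ with $C^{-1/(2h)}\le\eta$. Let $j=\lceil c\mu\rceil$ and $\ell=hj$. Take $c\le\eta/4$ small enough and then $\mu_0$ large enough. Then Lemma~\ref{lem:gap} applies, and
\begin{equation}\label{eq:parameters}
2\cdot2^{Cj(j+2)}+\ell\le n,\qquad\eta^{-2\ell}\le e^{\eta T/2}.
\end{equation}
The first inequality uses $\mu\le\sqrt{\log n}$, and the second uses $\mu\le\alpha$.

Form $[M_Y]$ by \eqref{eq:cycle} from $[\vx_Y]$, $B$ and $[\vy]$, and put $[A_Y]=T([M_Y]-2\eta I)$. This is a switched family. The family of the theorem consists of its members with $|Y|\le k_0$. Lemma~\ref{lem:cycle} applies to them, and they have norm at most $\alpha$.

For $Y=P$, the form reaches at least $32^{-j}\ge(1-\eta)^\ell$. By Lemma~\ref{lem:cycle}(ii) and \eqref{eq:parameters}, some $A\in[A_P]$ satisfies
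\[
(\exp(A))_{11}\ge\eta^\ell e^{((1-\eta)^2-2\eta)T}\ge e^{(1-5\eta)T}\ge e^{(1-7\eta)\alpha}.
\]
The formula is sound on $[A_P]$ and is $2^j$-short. By Lemma~\ref{lem:key}, its upper bound for the entry $(1,1)$ on $[A_Z]$ is at least $e^{(1-7\eta)\alpha}$ with probability at least $3/4$. So this happens for some $Z$ that also satisfies \eqref{eq:certificate}, and hence the conclusions of Lemma~\ref{lem:gap}(ii).

For this $Z$, the matrix $[A_Z]$ is in the family and $|g|\le C^{-j/2}\le\eta^\ell$ throughout. Lemma~\ref{lem:cycle}(i) and \eqref{eq:parameters} give
\[
\|\exp(A)\|\le\eta^{-2\ell}e^{-\eta T}\le e^{-\eta T/2}\le e^{-c\alpha}\qquad\text{for all }A\in[A_Z].
\]
By soundness the computed lower bound is at most $1$. The computed width is therefore at least $e^{(1-7\eta)\alpha}-1\ge e^{(1-\delta)\alpha}$.
\end{proof}

\section{Comparison with Other Algorithms}\label{s:comparison}

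The theorems concern formulas, and do not bound the cost of arbitrary algorithms. Choosing among a few sound formulas, for instance adapting the order and the scaling to the input, does not escape them. The intersection of the candidates is again a formula, at least as sharp as each of them. On the other hand, singular value computations that involve the radii, semidefinite programming and general adaptive subdivision are not covered. The first two do better on our matrices.

\begin{example}
The matrix $[A_Z]$ found in Theorem~\ref{thm:norm} satisfies \eqref{eq:certificate}. This condition says that the integer matrix $\sigma I-E_Z^TE_Z$ is positive semidefinite, which can be checked in polynomial time. When the check succeeds, it proves that every entry of $\exp([A_Z])$ lies in $[-e^{-c\alpha},e^{-c\alpha}]$. The short formula returns a width of at least $e^{(1-\delta)\alpha}$ on the same input.
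\end{example}

\begin{example}
Consider the nilpotent matrices of \cite[Theorem 2]{G}, whose exponential has the corner entry $\vx^TB\vy/6$. For boxes centered at zero, the maximum of this entry can be bounded within a constant factor in polynomial time by semidefinite programming \cite{AN}. Now insert the form of Lemma~\ref{lem:gap} with $C=2^{12}$, padding $B$ to a square matrix. By Lemma~\ref{lem:key}, a sound $2^j$-short formula returns an upper bound of at least $32^{-j}/6$ on some instance whose true maximum is at most $64^{-j}/6$. It overestimates by a factor of at least $2^j=2^{\Omega(\sqrt{\log n})}$.
\end{example}

The width in Theorem~\ref{thm:norm} is optimal up to $\delta$, but we do not claim that our three size bounds are optimal. In particular, we have not proved that the width $e^{(1-\delta)\alpha}$ persists for formulas of size $2^{n^c}$.

\end{document}
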